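# Random sampling and the estimation of the volatility persistence under arbitrary feedback

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let

$$\mathrm dY_t=\sigma_t\,\mathrm dB_t,\qquad \sigma_t^2=F(\xi_0+\eta W^H_t),$$

where $W^H$ is a fractional Brownian motion with $H\in(0,1)$, $\xi_0$ is a Gaussian initial level, and $F$ is an unknown smooth positive function with $F'\neq0$ almost everywhere. The dependence between $W^H$ and the Brownian motion $B$ is arbitrary, subject only to non-anticipation. The price $Y$ is observed without noise at about $n$ dates in $[0,1]$, drawn independently of price and volatility.

We show that the way the dates are drawn changes the optimal rate for estimating $H$. For Poisson dates, the minimax rate is $n^{-1/(4H+3)}$. For Poisson dates taken in close pairs it is $n^{-1/(4H+2)}$, the rate known for independent $W^H$ and $B$. No deterministic choice of dates does better than $n^{-1/(4H+4)}$.

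More generally, for stationary, exponentially mixing sampling schemes that satisfy a variance bound, we construct an estimator whose rate is determined by the expected number of short spacings. This rate is optimal when $H\ge1/3$, and for every $H$ when short spacings are not too rare.

*MSC:* 60G22; 60G55; 62C20; 62K05; 62M09; 62P05

*Keywords:* Stochastic volatility; Hurst parameter; Feedback; Poisson sampling; Randomization; Minimax rates

## 1. Introduction

### 1.1. Volatility persistence and feedback

In the fractional volatility models that began with Comte and Renault [6], the Hurst parameter $H$ measures how persistent or how rough the volatility is. Building on Gloter and Hoffmann [7,8], Rosenbaum [16] proved that $n$ equally spaced prices determine $H>1/2$ at the optimal rate $n^{-1/(4H+2)}$. Chong, Hoffmann, Liu, Rosenbaum and Szymanski [4] extended this to rough volatility.

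In [16] and [4], the volatility is independent of the noise driving the price. The companion paper [5] reaches the same rate when the volatility is a Volterra integral against Brownian motions correlated with the price. Han and Schied [9] obtain consistency with no assumption on the dependence.

Such assumptions matter. At the time scale used by the optimal estimators, the error of realized variance is as large as the movements of the volatility. These estimators work because the products of errors and movements average out. But the error is made of past squared returns, and the premise of ARCH modelling is that volatility reacts to past squared returns. If it does, the products need not average out.

We ask whether the statistician can recover the missing independence by drawing the observation dates at random. The answer is yes, to an extent that we determine.

### 1.2. A fractional volatility model with feedback

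For $t\in[0,1]$, let

$$Y_t=\int_0^t\sigma_s\,\mathrm dB_s,\qquad \sigma_t^2=F(Z_t),\qquad Z_t=\xi_0+\eta W_t^H, \tag{1}$$

where $\xi_0$ is standard normal and independent of $W^H$. In the notation of [16], $F=\Phi^2$ and the kernel $a$ is constant. The parameter $\theta=(H,\eta)$ lies in

$$\Theta=[H_-,H_+]\times[\eta_-,\eta_+]\subset(0,1)\times(0,\infty).$$

We denote by $\mathcal P(\theta)$ the set of all laws of $(Z,B)$ such that $Z$ is as in (1) and $B$ is a Brownian motion for a filtration to which $Z$ is adapted. Thus $\theta$ and $F$ fix the law of the volatility exactly. Its dependence on $B$ is free, provided the Itô integral makes sense.

**Assumption A.** The function $F:\mathbb R\to(0,\infty)$ is infinitely differentiable, and $F'\ne0$ almost everywhere.

The sampling dates $(t_i)$ are always independent of $(Z,B)$. We write $\delta_i=t_{i+1}-t_i$.

**Assumption B.** The dates form a simple stationary point process on $\mathbb R$ with intensity $n$. There is a constant $C$, independent of $n$, with the following properties.

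(i) For every $f$ supported in a bounded time interval,
$$\operatorname{Var}\sum_if(t_i,\delta_i)\le C\,\mathbb E\sum_i(1+n\delta_i)f(t_i,\delta_i)^2.$$

(ii) For $x>0$, the joint law of the restrictions of the process to $(-\infty,0]$ and $[x,\infty)$ is within $Ce^{-nx/C}$, in total variation, of the product of its marginals.

We count short spacings in two ways:

$$\nu_n(\varepsilon)=\mathbb E\sum_{t_i\in[0,1)}\mathbb 1_{\{\delta_i\le\varepsilon\}},\qquad \bar\nu_n(\varepsilon)=\mathbb E\sum_{t_i\in[0,1)}\min(1,\varepsilon/\delta_i)^2 .$$

### 1.3. Statistical model and results

The data are the pairs $(t_i,Y_{t_i})$ with $t_i\in[0,1]$. A rate $v_n(\cdot)$ is *achievable* if some estimator satisfies

$$\lim_{M\to\infty}\limsup_{n\to\infty}\ \sup_{\theta\in\Theta}\sup_{\mathbb P\in\mathcal P(\theta)}\mathbb P\big[|\widehat H_n-H|>Mv_n(H)\big]=0 .$$

It is a *lower rate* at an interior point $\theta_0$ of $\Theta$ if there is $c>0$ such that, for every neighbourhood $V$ of $\theta_0$,

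$$\liminf_{n\to\infty}\ \inf_{\widehat H_n}\ \sup_{\theta\in V}\sup_{\mathbb P\in\mathcal P(\theta)}\mathbb P\big[|\widehat H_n-H|\ge cv_n(H)\big]\ge\tfrac14 .$$

The estimators in this infimum may use $F$. Define

$$\lambda_n(H)=\sup\big\{\lambda\ge1:\ \nu_n(\lambda^{-2H-2})\ge\lambda^{2H+1}\big\},\qquad v_n(H)=\lambda_n(H)^{-1/2}. \tag{2}$$

**Theorem 1.** *Under Assumptions A and B, the rate (2) is achieved by the estimator of Section 2.2. This estimator uses $\nu_n$ and $H_\pm$, but not $F$.*

The matching lower bound needs one more condition when $H$ is small.

**Assumption C.** There is $C$ such that $\bar\nu_n(\varepsilon)\le C\nu_n(\varepsilon)$ for all $n$ and all $\varepsilon\ge n^{-2}$.

**Theorem 2.** *Under Assumptions A and B, the rate (2) is a lower rate at every interior point of $\Theta$ with $H\ge1/3$. If Assumption C also holds, it is a lower rate at every interior point.*

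**Corollary 1.** *Under Assumption A, the following rates are achievable and are lower rates at interior points of $\Theta$.*

(i) *For a Poisson process of intensity $n$, the rate is $n^{-1/(4H+3)}$.*

(ii) *For a Poisson process of intensity $n/2$ together with its translate by $n^{-2}$, the rate is $n^{-1/(4H+2)}$.*

(iii) *Consider a stationary renewal process with spacings distributed as $\tau/n$. Suppose that $\tau$ has mean one, a density and an exponential moment, and that $\mathbb P[\tau\le u]\asymp u^\kappa$ as $u\to0$, with $\kappa>0$. The rate is*

$$n^{-1/\left(4H+2+\frac{2\kappa}{1+\kappa}\right)},$$

*where the lower bound requires $\kappa<2$ or $H\ge1/3$.*

Part (iii) covers Gamma and Weibull durations with shape $\kappa$. The next result shows that short spacings bring no such gain when their positions are fixed in advance.

**Theorem 3.** *Let Assumption A hold. For each $n$, let the dates be any deterministic set of at most $n$ points. Then $n^{-1/(4H+4)}$ is a lower rate at every interior point of $\Theta$.*

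### 1.4. Discussion

• In the usual high frequency theory, independent irregular sampling affects asymptotic variances and leaves rates unchanged; see Aït-Sahalia and Mykland [1] and Hayashi, Jacod and Yoshida [10]. Here it gains a power of $n$. To match a Poisson sample of size $n$, a deterministic schedule needs at least of order $n^{(4H+4)/(4H+3)}$ dates. Corollary 1(ii) recovers the rate of [16], for all $H$, without the independence of $W^H$ and $B$.

• The estimator relies on the classical principle that random dates give unbiased estimates of time averages; see Shapiro and Silverman [18] and Wolff [20]. Ratios of energy levels come from [8,16], and the cancellation of biases across several scales from [5]. The expansion in Proposition 1 uses the integration by parts method of Nourdin, Nualart and Tudor [14].

• The lower bounds compare an independent model with one in which volatility reacts to products of nearby price shocks, as in the quadratic ARCH models of Sentana [17]. Wang [19] showed that ARCH feedback matters at high frequency. Liu [12] uses jumps that react to the price to prove lower bounds for other functionals. In our problem, the feedback must deceive every statistic without knowing the random dates, and it must leave the volatility exactly fractional.

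• The least favourable laws depend on $n$, so our results do not conflict with limit theorems for a fixed model such as those of [5]. We allow neither microstructure noise, which would limit the use of short spacings, nor dates that depend on the price. We do not know whether (2) is optimal when $H<1/3$ and Assumption C fails.

### 1.5. Organization of the paper

Section 2 describes the estimator, and Section 3 states three propositions. The upper bound is proved in Sections 4–6 and the lower bounds in Sections 7 and 8. The Appendix proves Corollary 1.

## 2. Estimation strategy

### 2.1. Preliminaries

We first explain (2) informally. Differences of local averages of $\sigma^2$ at scale $\ell$ have size $\ell^H$. There are $1/\ell$ of them, so they determine $H$ with precision $\ell^{1/2}$.

Suppose we estimate these averages using only the returns over spacings shorter than $\varepsilon$. The error splits into two parts.

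- The first is a function of the price path alone and has size $(\varepsilon/\ell)^{1/2}$. The volatility can react to it, so it must be kept below $\ell^{H+1/2}$.
- The second has size $(\nu_n(\varepsilon)\ell)^{-1/2}$ and is centered given the whole path. It averages out whatever the feedback, so it only has to be kept below $\ell^H$.

With $\lambda=1/\ell$, these two requirements give (2).

### 2.2. Construction of an estimator

For $\ell=2^{-j}\le 2^{-5}$ and $\varepsilon\le\ell/4$, put

$$\widehat c_k=\frac{2}{\ell\,\nu_n(\varepsilon)}\sum_{i:\ k\ell\le t_i<k\ell+\ell/2}\frac{(Y_{t_{i+1}}-Y_{t_i})^2}{\delta_i}\,\mathbb 1_{\{\delta_i\le\varepsilon\}},$$

$$\widehat d_k=\widehat c_k-2\widehat c_{k+2}+\widehat c_{k+4},\qquad \widehat Q(\ell,\varepsilon)=\ell\sum_{1/4\le k\ell<3/4}\widehat d_k\,\widehat d_{k+1}.$$

The two factors of each product use interlaced but separated time slots. No correction for the noise variance is therefore needed.

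*Pilot estimator.* Let $\ell_0$ be the largest power of two not exceeding $n^{-1/4}$. Let $\widetilde H$ be the projection on $[H_-,H_+]$ of

$$\log_4\big(\widehat Q(2\ell_0,2/n)/\widehat Q(\ell_0,2/n)\big).$$

*Choice of scales.* Let $\hat\ell$ be the smallest power of two that is at least $2/\lambda_n(\widetilde H)$. Let $\hat\varepsilon$ be the smallest power of two that is at least $\hat\ell^{\,2\widetilde H+2}$.

*Final estimator.* Put $K=\lceil1/(4H_-)\rceil$, and define polynomials $p_l$ by

$$\prod_{k=1}^K(X-w^k)=\sum_{l=0}^Kp_l(w)X^l.$$

Let $\hat w$ be the positive root of

$$P_n(w)=\sum_{l=0}^Kp_l(w)\,\widehat Q(2^l\hat\ell,\hat\varepsilon)$$

nearest to $4^{\widetilde H}$, and set $\widehat H_n=\log_4\hat w$. If any step is undefined, set $\widehat H_n=H_-$. When $H_-\ge1/4$, $\hat w$ is simply a ratio of two energy levels.

## 3. The main propositions

We first reduce to a bounded $F$. Let $\chi_R$ be smooth and bounded, with bounded derivatives, with $\chi_R'>0$, and equal to the identity on $[-R,R]$. Replacing $F$ by $F\circ\chi_R$ does not change $Y$ on $\{\sup|Z|\le R\}$. The probability of this event tends to one as $R\to\infty$, uniformly over $\Theta$.

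In Sections 3–7 we therefore assume that $F$ and all its derivatives are bounded and that $\inf F>0$. The constant $C$ may change from line to line. The symbols $O_{\mathbb P}$ and $O_{L^2}$ are uniform in $\theta\in\Theta$ and $\mathbb P\in\mathcal P(\theta)$.

### 3.1. Upper bound

Let $c_k$ be the average of $\sigma^2$ over $[k\ell,k\ell+\ell/2)$. Define $d_k$ and $Q(\ell)$ from the $c_k$ as in Section 2.2.

**Proposition 1** (*Expansion of the energy levels*). *There are uniformly bounded random variables $q_0,\dots,q_{K-1}$, not depending on $\ell$, with $q_0>0$ and $1/q_0=O_{\mathbb P}(1)$, such that*

$$\ell^{-2H}Q(\ell)=\sum_{k=0}^{K-1}q_k\ell^{2kH}+O_{L^2}(\ell^{1/2}).$$

**Proposition 2** (*Deviation of the empirical levels*). *Let Assumption B hold. Let $(\ell,\varepsilon)$ be deterministic, with $n\varepsilon$, $\varepsilon\ell^{-2H-1}$ and $1/(\nu_n(\varepsilon)\ell^{2H+1})$ bounded. Then*

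$$\ell^{-2H}\big(\widehat Q(\ell,\varepsilon)-Q(\ell)\big)=O_{\mathbb P}\big(\ell^{1/2}+(\varepsilon\ell^{-2H-1})^{1/2}\big).$$

### 3.2. Lower bound

**Proposition 3** (*Distance in total variation*). *Let $\theta=(H,\eta)$ be interior to $\Theta$, and let $\lambda=\lambda(n)\to\infty$. Suppose that one of the following holds.*

(a) *The dates are stationary and $\bar\nu_n(\lambda^{-2H-2})=O(\lambda^{2H+1})$.*

(b) *The dates are stationary, $H\ge1/3$ and $\nu_n(\lambda^{-2H-2})=O(\lambda^{2H+1})$.*

(c) *There are at most $n$ deterministic dates and $\lambda^{2H+2}=n$.*

*For small $c>0$, put $\Delta=c\lambda^{-1/2}$ and $\theta'=(H+\Delta,\eta\lambda^\Delta)$. Then there are laws $\mathbb P_n\in\mathcal P(\theta')$ with the following property. The law of the data under $\mathbb P_n$ is within $Cc+o(1)$, in total variation, of their law in the model with parameter $\theta$ and independent $Z$ and $B$. The constant $C$ does not depend on $c$.*

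## 4. Proof of Proposition 1

### 4.1. Notation and covariance bounds

Let $\mathcal T=\ell\mathbb Z\cap[1/4,3/4)$ and $S[X]=\ell\sum_{t\in\mathcal T}X_t$. The function

$$\psi=2\big(\mathbb 1_{[0,1/2)}-2\cdot\mathbb 1_{[2,5/2)}+\mathbb 1_{[4,9/2)}\big)$$

has two vanishing moments. For $t=k\ell$ and $i=0,1$, we have $d_{k+i}=\int\psi(u-i)F(Z_{t+\ell u})\,\mathrm du$. Put

$$\zeta_t(u)=\ell^{-H}(Z_{t+\ell u}-Z_t)\quad(0\le u\le6),\qquad \zeta^i_t=\int\psi(u-i)\zeta_t(u)\,\mathrm du .$$

For $s,t\in\mathcal T$ and $\rho=\ell/(\ell+|t-s|)\in[\ell,1]$,

$$|\operatorname{Cov}(\zeta_t(u),\zeta_s(u'))|\le C\rho^{2-2H},\qquad|\operatorname{Cov}(\zeta_t(u),Z_s)|\le C\rho^{1-H}, \tag{3}$$

$$|\operatorname{Cov}(\zeta^i_t,\zeta^{i'}_s)|\le C\rho^{4-2H},\qquad|\operatorname{Cov}(\zeta^i_t,Z_s)|\le C\rho^{2-H}. \tag{4}$$

For $|t-s|\le12\ell$ these follow from the Cauchy–Schwarz inequality. Otherwise they follow from Taylor's formula for $|x|^{2H}$. Since $t\ge1/4$, we also have

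$$\operatorname{Cov}(\zeta_t(u),Z_t)=-\tfrac12\eta^2u^{2H}\ell^H+O(\ell^{1-H}). \tag{5}$$

After integration against $\psi$, the remainder in (5) is $O(\ell^{2-H})$.

Let $X=f(G_1,\dots,G_p)$ be a smooth function of a centered Gaussian vector, with derivatives of polynomial growth. For $\zeta$ in the same Gaussian space, put

$$D_\zeta X=\sum_i\partial_if(G)\operatorname{Cov}(\zeta,G_i),\qquad I(\zeta,X)=\zeta X-D_\zeta X.$$

Two Gaussian integrations by parts give (see [15, Section 1.3])

$$\mathbb E[I(\zeta,X)I(\zeta',X')]=\operatorname{Cov}(\zeta,\zeta')\,\mathbb E[XX']+\mathbb E[D_{\zeta'}X\,D_\zeta X']. \tag{6}$$

### 4.2. A technical lemma

Below, $g$ and $g_k$ denote functions that do not depend on $\ell$ and are bounded together with their derivatives. A *monomial* is a process

$$X_t=\ell^{mH}g(Z_t)\zeta_t(u_1)\cdots\zeta_t(u_p),\qquad m\ge1,\quad p\equiv m\pmod 2.$$

**Lemma 1.** *For a monomial $X$, uniformly in $u_1,\dots,u_p$,*

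$$S[X]=\sum_{k=1}^{K-1}\ell^{2kH}S[g_k(Z)]+O_{L^2}(\ell^{1/2}).$$

*Moreover, for suitable functions $\tilde g_k$ of the same kind,*

$$S[g(Z)]=\int_{1/4}^{3/4}\Big(g+\sum_{k=1}^{K-1}\ell^{2kH}\tilde g_k\Big)(Z_t)\,\mathrm dt+O_{L^2}(\ell^{1/2}).$$

**Proof.** We use induction on $p$. If $p=0$, then $m$ is even, and the claim follows from $2KH\ge1/2$.

If $p\geq1$, write

$$X_t=\ell^{mH}\zeta_t(u_1)X'_t=\ell^{mH}I(\zeta_t(u_1),X_t')+\ell^{mH}D_{\zeta_t(u_1)}X'_t.$$

By (3) and (6), the covariance of the first term at times $s$ and $t$ is at most $C\ell^{2H}\rho^{2-2H}\le C\rho^2$. Since $\ell^2\sum_{s,t}\rho^2\le C\ell$, this term contributes $O_{L^2}(\ell^{1/2})$.

The covariances of $\zeta_t(\cdot)$ depend on neither $\ell$ nor $t$. By (5), the second term is therefore a sum of monomials with indices $(m,p-2)$ and $(m+1,p-1)$, plus $O_{L^2}(\ell)$. This proves the first claim.

For the second claim, write

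$$\int_{1/4}^{3/4}g(Z_t)\,\mathrm dt=\int_0^1S[g(Z_{\cdot+\ell u})]\,\mathrm du.$$

By Taylor's formula, $g(Z_{t+\ell u})-g(Z_t)$ is a sum of monomials plus $O_{L^2}(\ell^{2KH})$. The first claim then expresses $S[g(Z)]$ as the integral plus terms $\ell^{2kH}S[g_k(Z)]$ with $k\ge1$, up to $O_{L^2}(\ell^{1/2})$. Iterate $K$ times. □

### 4.3. Completion of the proof

By Taylor's formula, $\ell^{-2H}d_kd_{k+1}$ equals $F'(Z_t)^2\zeta^0_t\zeta^1_t$, plus integrals of monomials, plus $O_{L^2}(\ell^{1/2})$. Write the first term as

$$I(\zeta^0_t,X_t)+D_{\zeta_t^0}X_t,\qquad X_t=F'(Z_t)^2\zeta^1_t.$$

By (4) and (6), the first part has covariances $O(\rho^2)$, so it contributes $O_{L^2}(\ell^{1/2})$. By (5), the second part equals $\operatorname{Cov}(\zeta_t^0,\zeta_t^1)F'(Z_t)^2$, plus an integral of monomials, plus $O_{L^2}(\ell)$.

Lemma 1 now gives the expansion, with

$$q_0=\eta^2\mathsf c(H)\int_{1/4}^{3/4}F'(Z_t)^2\,\mathrm dt,$$

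$$\mathsf c(H)=-\tfrac12\mathbb E\big[2(1+u)^{2H}-3(3+u)^{2H}+(5+u)^{2H}\big].$$

Here $u$ is the difference of two independent uniform variables on $[0,1/2]$.

The last expectation vanishes if $x^{2H}$ is replaced by $1$ or by $x^2$. Subtract from $x^{2H}$ the combination of these two functions that agrees with it at $x=2$ and $x=4$. By strict concavity in $x^2$, the difference is positive on $(2,4)$ and negative outside $[2,4]$. Hence $\mathsf c(H)>0$, and by continuity it is bounded below on $[H_-,H_+]$.

Finally, Markov's inequality gives

$$\mathbb P\Big[\int_{1/4}^{3/4} F'(Z_t)^2\,\mathrm dt<x^2/4\Big]\le2\sup_t\mathbb P[|F'(Z_t)|\le x].$$

This tends to zero with $x$, uniformly over $\Theta$, by Assumption A. □

## 5. Proof of Proposition 2

Let $\mathbb E'$ denote expectation over the dates only. Put $\bar c_k=\mathbb E'\widehat c_k$, and define $\bar d_k$ and $\bar Q$ accordingly. By stationarity, there is a probability measure $\Lambda$ on $(0,\varepsilon]$ such that

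$$\bar c_k=\int\Lambda(\mathrm d\delta)\ \frac2\ell\int_{k\ell}^{k\ell+\ell/2}\frac{(Y_{s+\delta}-Y_s)^2}{\delta}\,\mathrm ds .$$

*The error that depends only on the path.* Fix $\delta$ and put

$$N_s=\delta^{-1}\Big[(Y_{s+\delta}-Y_s)^2-\int_s^{s+\delta}\sigma_u^2\,\mathrm du\Big].$$

For each $s$, the variables $N_{s+i\delta}$, $i\ge0$, are martingale differences bounded in $L^4$. By Burkholder's inequality, the average of $N_s$ over the slot has $L^4$ norm at most $C(\delta/\ell)^{1/2}$. The average of $\delta^{-1}\int_s^{s+\delta}\sigma^2_u\,\mathrm du$ differs from $c_k$ by at most $C\delta/\ell$. Hence

$$\|\bar d_k-d_k\|_{L^4}\le C(\varepsilon/\ell)^{1/2}\le C\ell^H .$$

Since $\|d_k\|_{L^4}\le C\ell^H$, we obtain $\mathbb E|\bar Q-Q|\le C\ell^H(\varepsilon/\ell)^{1/2}$.

*The error due to the dates.* Put $e_k=\widehat c_k-\bar c_k$ and $s_k^2=\mathbb E'e_k^2$. Since $n\varepsilon$ is bounded, Assumption B(i) gives

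$$s_k^2\le\frac{C}{\nu_n(\varepsilon)\ell^2}\int\Lambda(\mathrm d\delta)\int_{k\ell}^{k\ell+\ell/2}\frac{(Y_{s+\delta}-Y_s)^4}{\delta^2}\,\mathrm ds.$$

Therefore $\|s_k^2\|_{L^2}\le C/(\nu_n(\varepsilon)\ell)\le C\ell^{2H}$.

The variable $e_k$ uses only the dates in $[k\ell,k\ell+3\ell/4]$. By Assumption B(ii), we may replace these groups of dates by independent ones, at a cost of $C\ell^{-1}e^{-n\ell/C}$ in total variation. This cost tends to zero, because $\nu_n\le n$ forces $\ell\ge n^{-1/(2H_-+1)}/C$.

After this replacement, the $e_k$ are independent and centered given the path. No square $e_k^2$ occurs in $\widehat Q-\bar Q$, since $\widehat d_k$ and $\widehat d_{k+1}$ use indices of opposite parity. Thus

$$\mathbb E(\widehat Q-\bar Q)^2\le C\ell^2\sum_{|k-k'|\le5}\mathbb E\big[s_k^2(\bar d_{k'}^{\,2}+s_{k'}^2)\big]\le C\ell^{4H+1}.\qquad\square$$

## 6. Proof of Theorem 1

Spacings longer than $2/n$ have intensity at most $n/2$, so $\nu_n(2/n)\ge n/2$. Consequently

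$$(n/2)^{1/(2H+2)}\le\lambda_n(H)\le n^{1/(2H+1)} . \tag{7}$$

The set in (2) is an interval, by monotonicity. If $\lambda\ge2$ belongs to it and $|H-H'|\le1/(4\log n)$, then $\lambda/2$ belongs to the corresponding set for $H'$. Hence, for large $n$,

$$\tfrac12\le\lambda_n(H')/\lambda_n(H)\le2\qquad\text{if }|H-H'|\le1/(4\log n). \tag{8}$$

Apply Propositions 1 and 2 at $(\ell_0,2/n)$ and $(2\ell_0,2/n)$. They give $\widetilde H-H=O_{\mathbb P}(n^{-b})$ for some $b>0$. We may therefore work on the event $|\widetilde H-H|\le1/(4\log n)$.

By (8), the pair $(\hat\ell,\hat\varepsilon)$ then lies in a deterministic set of bounded cardinality. Each pair $(\ell,\varepsilon)$ in this set satisfies

$$\ell\asymp\lambda_n(H)^{-1},\qquad\varepsilon\asymp\ell^{2H+2}\le C/n,\qquad\nu_n(\varepsilon)\ge\ell^{-2H-1}/C .$$

With $z=4^H$, the two propositions give, for $0\le l\le K$,

$$\frac{\widehat Q(2^l\hat\ell,\hat\varepsilon)}{q_0\hat\ell^{2H}}=\sum_{k=0}^{K-1}\frac{q_k}{q_0}\,\hat\ell^{2kH}z^{(k+1)l}+O_{\mathbb P}(v_n(H)).$$

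Now $\sum_lp_l(z)z^{(k+1)l}=0$ for $0\le k<K$. So the polynomial $P_n/(q_0\hat\ell^{2H})$ is $O_{\mathbb P}(v_n(H))$ at $w=z$.

Its coefficients converge in probability to those of $\prod_{k=1}^K(z-w^k)$. The derivative of this limit at $w=z$ is bounded away from zero, because $z\ge4^{H_-}>1$.

With probability tending to one, $P_n$ thus has exactly one root in a fixed neighbourhood of $z$. This root is $z+O_{\mathbb P}(v_n(H))$, and it is the one nearest to $4^{\widetilde H}$. □

## 7. Proof of Proposition 3

### 7.1. A family of feedback models

Let $\mathbb H$ be the Sobolev space $H^\alpha(\mathbb R)$ with $\alpha=H+\Delta+1/2$, and let $\|\cdot\|$ be its norm. Let $\|\cdot\|_\otimes$ be the norm of the Hilbert tensor product $\mathbb H\otimes\mathbb H$.

For a finitely supported signed measure $\pi$ on $[0,1]$, put $|\pi|_*=\sup_{\|f\|\le1}\pi(f)$. For a symmetric kernel $\Sigma$ and a number $x$, we write $\Sigma\succeq x$ if $\Sigma(\pi,\pi)\ge x|\pi|_*^2$ for all $\pi$. We define $\Sigma\preceq x$ in the same way.

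The covariance $\Sigma_\theta$ of $Z$ satisfies

$$\Sigma_\theta(\pi,\pi)=\hat\pi(0)^2+\eta^2C_H\int|\hat\pi(\omega)-\hat\pi(0)|^2|\omega|^{-2H-1}\,\mathrm d\omega .$$

Also $|\pi|_*^2$ is a constant multiple of $\int|\hat\pi(\omega)|^2(1+\omega^2)^{-\alpha}\,\mathrm d\omega$. Hence there is $c_0>0$, independent of $n$ and $c$, such that $\Sigma_\theta\succeq4c_0$ and $\Sigma_{\theta'}\succeq4c_0$ for large $n$. We use the following standard fact.

**(G)** *If $E\in\mathbb H\otimes\mathbb H$, then $\pm E\preceq\|E\|_\otimes$. If two covariances are $\succeq c_0$ and differ by $E$ on $[0,1]^2$, then the corresponding centered Gaussian laws are equivalent, and their total variation distance is at most $C\|E\|_\otimes$.*

Indeed, on any finite grid, $\Sigma^{-1/2}E\Sigma^{-1/2}$ has Hilbert–Schmidt norm at most $\|E\|_\otimes/c_0$. The distance bound follows from Pinsker's inequality, and the equivalence from the Feldman–Hájek theorem [3].

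Choose $\sigma_*>0$ with $F\ge3\sigma_*^2$, and put $\varsigma=(F-2\sigma_*^2)^{1/2}$. Choose $\varrho$ with $\varrho\sigma_*>\sup|\varsigma'|$. Define

$$\Gamma=\varsigma\exp(\mathrm i\vartheta),\qquad \vartheta'=(\varrho^2\sigma_*^2-\varsigma'^2)^{1/2}/\varsigma.$$

This complex-valued function satisfies

$$|\Gamma|^2+2\sigma_*^2=F,\qquad\Gamma'=\varrho\sigma_*\,e,\qquad|e|=1,\qquad\sup|e'|<\infty .$$

We identify $\mathbb C$ with $\mathbb R^2$, with scalar product $\langle\cdot,\cdot\rangle$.

A *feedback kernel* is a map $h\in L^2([0,1]\times[-1,1];\mathbb H)$ with two properties:

- the function $h(s,r)$ vanishes on $(-\infty,\max(s,r)]$;
- the function $a_s=\varrho^{-1}\int h(s,r)\,\mathrm dr$ depends continuously on $s$ in $\mathbb H$.

We attach to it the kernels

$$\mathcal K(t,s)=a_s(t)+a_t(s),\qquad\mathcal R=2\iint h(s,r)\otimes h(s,r)\,\mathrm ds\,\mathrm dr .$$

Take four independent processes: planar Brownian motions $M$ on $[0,1]$ and $G$ on $[-1,1]$, a real Brownian motion $B'$, and a centered Gaussian process $U$ with covariance $\Sigma-\mathcal R$. The model $\mathcal M(\Sigma,h)$ is

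$$Z=U+\iint h(s,r)\,\langle\mathrm dM_s,\mathrm dG_r\rangle,$$

$$\mathrm dY_t=\operatorname{Re}\big[\Gamma(Z_t)\bar e(Z_t)\,\mathrm dM_t+\sigma_*\mathrm dG_t\big]+\sigma_*\mathrm dB'_t .$$

Regard $U$ as known at time zero. Then $Z$ is adapted and has covariance $\Sigma$, and $Y$ is a martingale with bracket $\int F(Z_t)\,\mathrm dt$. Thus $B=\int F(Z)^{-1/2}\mathrm dY$ is a Brownian motion. When $h=0$, it is independent of $Z$.

### 7.2. Technical lemmas

Fix dates $0=t_0<\dots<t_q=1$. Put $I_i=[t_i,t_{i+1})$ and $I_{-1}=[-1,0)$. For $i\ge0$ and $i'\neq i$, define

$$w_{ii'}=\Big\|\iint_{I_i\times I_{i'}}h\Big\|+\iint_{I_i\times I_{i'}}(s-t_i)^H\|h(s,r)\|\,\mathrm ds\,\mathrm dr ,$$

and set $w_{-1,i}=0$. Let $J_i$ be the set of pairs $(s,r)$ with exactly one coordinate in $I_i$, and let $\bar h(s)^2=\int\|h(s,r)\|^2\mathrm dr$. Put

$$\mathcal E_1^2=\sup_s\|a_s\|^2\iint\|h\|^2,\qquad\mathcal E_2^2=\iint\Big(\int\|h(s,r)\|\,\|h(s',r)\|\,\mathrm dr\Big)^2\mathrm ds\,\mathrm ds',$$

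$$\mathcal E_3^2=\sum_{i\ge0}\frac1{\delta_i}\Big(\iint_{J_i}\|h(s,r)\|\,\bar h(s)\,\mathrm ds\,\mathrm dr\Big)^2,\qquad\mathcal E_4^2=\sum_{i\ge0}\frac1{\delta_i^2}\Big(\sum_{i'\ne i}(w_{ii'}+w_{i'i})\Big)^2 .$$

The next lemma shows that feedback can replace the part $\mathcal K$ of the covariance.

**Lemma 2** (*Exchange of covariance and feedback*). *Suppose that $\mathcal R\preceq c_0$. Suppose that $\Sigma$ and $\Sigma-\mathcal K$ are $\succeq3c_0$ and have variograms at most $C|t-s|^{2H}$. Then the laws of $(Y_{t_i})_i$ in $\mathcal M(\Sigma,0)$ and in $\mathcal M(\Sigma-\mathcal K,h)$ are within $C(\mathcal E_1+\mathcal E_2+\mathcal E_3+\mathcal E_4)$ in total variation.*

**Proof.** *Step 1: smoothing.* Let $\phi_0$ be a measurable function of the returns with $|\phi_0|\le1$. Let $T_i$ be the increment of $Y-\sigma_*B'$ on $I_i$. Averaging over $B'$ turns $\phi_0$ into a smooth function $\phi(T)$ with bounded derivatives. Bessel's inequality for Hermite polynomials of degrees one and two gives

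$$\sum_i\delta_i(\partial_i\phi)^2\le C,\qquad\sum_{i,i'}\delta_i\delta_{i'}(\partial_i\partial_{i'}\phi)^2\le C . \tag{9}$$

We set $\partial_{-1}\phi=0$. It suffices to compare $\mathbb E\phi(T)$ in the two models.

*Step 2: discretization.* Let $N$ be large, $0\le k<N$ and $-N\le r<N$. Let $m_k$ and $g_r$ be the increments of $\sqrt N M$ and $\sqrt NG$ on the grid of mesh $1/N$. With $\square_{kr}$ the corresponding square, put

$$h_{kr}=N\iint_{\square_{kr}}h+\frac{\varrho}{2N}\Big(a_{k/N}-N\int_{k/N}^{(k+1)/N}a_s\,\mathrm ds\Big).$$

We write $a_k$ for $a_{k/N}$. Then $\sum_rh_{kr}=\varrho a_k$, and $h_{kr}$ vanishes on $(-\infty,k/N]$.

The step function $h^N$, equal to $Nh_{kr}$ on $\square_{kr}$, converges to $h$ in $L^2$. Hence $\mathcal R^N=2\sum h_{kr}\otimes h_{kr}$ converges to $\mathcal R$ for $\|\cdot\|_\otimes$.

Identify functions with their restrictions to the grid. For $\tau\in[0,1]$, let $u$ be a centered Gaussian vector, independent of $(m,g)$, with density $\varphi$ and covariance

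$$\Sigma-\tau\mathcal K-\tau^2\mathcal R^N\succeq c_0.$$

Round the dates to the grid, and set

$$x=u+\tau\sum_{k,r}h_{kr}\langle m_k,g_r\rangle,\qquad z_k=\bar e(x_k)m_k,$$

$$T_i=N^{-1/2}\sum_{k/N\in I_i}\operatorname{Re}\big[\Gamma(x_k)z_k+\sigma_*g_k\big].$$

At $\tau=0$ and $\tau=1$, this vector $T$ converges in law to its counterpart in the two models. To see this, note that the Gaussian parts converge in total variation by (G), and the double integrals converge in $L^2(\Omega;\mathbb H)$. The sums defining $T$ are then Riemann sums of Itô integrals, in the filtration where $U$ and $G$ are known from the start.

The four quantities $\mathcal E_1,\dots,\mathcal E_4$ also converge. It is therefore enough to bound $\frac{\mathrm d}{\mathrm d\tau}\mathbb E\phi(T)$ in the discrete model.

*Step 3: an identity.* The map $m\mapsto z$ is a rotation for fixed $x$. So the density of $(x,z,g)$ is

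$$p=\varphi\Big(x-\tau\sum_{k,r}h_{kr}\langle m_k,g_r\rangle\Big)\gamma,\qquad m_k=e(x_k)z_k ,$$

where $\gamma$ is the standard Gaussian density of $(z,g)$.

Write $\varphi_f$ and $\varphi_{f,f'}$ for directional derivatives of $\varphi$, evaluated at the same point. Let $\mathbf 1_k$ be the $k$-th coordinate vector. The heat equation for Gaussian densities gives

$$\frac{\partial_\tau p}{\gamma}=-\sum_k\varphi_{\mathbf 1_k,a_k}-2\tau\sum_{k,r}\varphi_{h_{kr},h_{kr}}-\sum_{k,r}\langle m_k,g_r\rangle\varphi_{h_{kr}} .$$

In the coordinates $(x,z,g)$, consider the divergence-free vector fields

$$V_{kr}=\partial_{x_k}-\varrho\langle m_k,\nabla_{g_r}\rangle .$$

Using $\sum_rh_{kr}=\varrho a_k$, we find

$$\begin{aligned}\frac1{\varrho\gamma}\sum_{k,r}V_{kr}(\varphi_{h_{kr}}\gamma)={}&\sum_k\varphi_{\mathbf 1_k,a_k}+\sum_{k,r}\langle m_k,g_r\rangle\varphi_{h_{kr}}\\&-\tau\sum_{k,r}\langle e'(x_k)z_k,g_r\rangle\varphi_{a_k,h_{kr}}+\tau\sum_{k,l,r}\langle m_k,m_l\rangle\varphi_{h_{kr},h_{lr}} .\end{aligned}$$

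Let $i(k)$ be the index of the sampling interval that contains $k/N$. Since $\Gamma'(x_k)z_k=\varrho\sigma_*m_k$,

$$V_{kr}\phi(T)=\varrho\sigma_*N^{-1/2}\operatorname{Re}(m_k)\,(\partial_{i(k)}-\partial_{i(r)})\phi .$$

Put $b(f)=\varphi_f/\varphi$ and $b(f,f')=\varphi_{f,f'}/\varphi$. These are Hermite polynomials in $u$, and

$$\|b(f)\|_{L^4}\le C\|f\|,\qquad \|b(f,f')\|_{L^2}\le C\|f\|\,\|f'\|.$$

Add the first two identities, multiply by $\phi(T)\gamma$, and integrate by parts. Every integrand is bounded by $p$ times a polynomial in $(u,m,g)$, so this is justified. We obtain

$$\frac{\mathrm d}{\mathrm d\tau}\mathbb E\phi(T)=\tau\,\mathbb E[\phi(T)(S_2-S_1)]+\sigma_*\mathcal X, \tag{10}$$

where

$$S_1=\sum_k\Big\langle e'(x_k)z_k,\sum_rb(a_k,h_{kr})g_r\Big\rangle,$$

$$S_2=\sum_{k,l}\big(\langle m_k,m_l\rangle-2\cdot\mathbb 1_{\{k=l\}}\big)\sum_rb(h_{kr},h_{lr}),$$

$$\mathcal X=N^{-1/2}\sum_{k,r}\mathbb E\big[b(h_{kr})\operatorname{Re}(m_k)(\partial_{i(k)}-\partial_{i(r)})\phi\big].$$

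*Step 4: the terms $S_1$ and $S_2$.* Given $(u,g)$, the coordinate $x_k$ depends only on the $m_l$ with $l<k$. So $S_1$ is a sum of martingale differences, and

$$\mathbb ES_1^2\le C\sum_{k,r}\|a_k\|^2\|h_{kr}\|^2\le C\mathcal E_1^2 .$$

Given $u$, the variable $S_2$ is a centered Gaussian quadratic form. Thus

$$\mathbb ES_2^2\le C\sum_{k,l}\Big(\sum_r\|h_{kr}\|\,\|h_{lr}\|\Big)^2=C\mathcal E_2^2 .$$

*Step 5: the term $\mathcal X$.* Only pairs $(k,r)$ separated by a sampling date contribute to it. Return to the coordinates $(x,m,g)$ and integrate by parts in $\operatorname{Re}m_k$. Since $\operatorname{Re}(\Gamma\bar e)=F'/(2\varrho\sigma_*)$, this gives

$$\begin{aligned}\mathcal X={}&\sum_{i\ne i'}\mathbb E\big[C_{ii'}\,\partial_i(\partial_i-\partial_{i'})\phi\big]\\&-\tau N^{-1/2}\sum_{k,r,r'}\mathbb E\big[b(h_{kr},h_{kr'})\operatorname{Re}(g_{r'})(\partial_{i(k)}-\partial_{i(r)})\phi\big],\end{aligned}$$

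with

$$C_{ii'}=\frac1{2\varrho\sigma_*N}\sum_{i(k)=i,\ i(r)=i'}F'(x_k)\,b(h_{kr}).$$

The vector $x$ has covariance $\Sigma-\tau\mathcal K$, and it is a polynomial of degree two in Gaussian variables. So, for $k/N\in I_i$, $F'(x_k)$ differs from its value at $t_i$ by at most $C(k/N-t_i)^H$ in $L^4$. Since $b(f)$ is linear in $f$, it follows that $\|C_{ii'}\|_{L^2}\le Cw_{ii'}$.

Now use (9), the Cauchy–Schwarz inequality and $2/(\delta_i\delta_{i'})\le\delta_i^{-2}+\delta_{i'}^{-2}$. They bound the first sum by $C\mathcal E_4$.

In the second sum, the independence of $u$ and $g$ gives

$$\Big\|\sum_{r'}b(h_{kr},h_{kr'})\operatorname{Re}g_{r'}\Big\|_{L^2}\le C\|h_{kr}\|\Big(\sum_{r'}\|h_{kr'}\|^2\Big)^{1/2}.$$

The coefficient of $\partial_i\phi$ therefore has $L^2$ norm at most $C\iint_{J_i}\|h^N\|\,\bar h^N$. By (9), the second sum is at most $C\mathcal E_3$. Integrating (10) over $\tau$ ends the proof. □

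In $\mathcal M(\Sigma_{\theta'},h)$, the process $Z$ has the right covariance but need not be Gaussian. We now correct this without breaking adaptedness.

**Lemma 3** (*Exact law of the volatility*). *If $\mathcal R\preceq c_0$, there is $\mathbb P\in\mathcal P(\theta')$ under which the law of the path $Y$ is within $C\mathcal E_2^{1/2}$, in total variation, of its law in $\mathcal M(\Sigma_{\theta'},h)$.*

**Proof.** Given $G=(G^1,G^2)$, the process $Z$ is centered Gaussian. Its covariance is $\Sigma_{\theta'}+\mathcal N\succeq c_0$, where

$$\mathcal N=\sum_{j=1,2}\int\Big(\int h(s,r)\,\mathrm dG^j_r\Big)^{\otimes2}\mathrm ds-\mathcal R .$$

The isometry for double Wiener integrals and Fubini's theorem give

$$\mathbb E\|\mathcal N\|_\otimes^2\le C\iint\Big(\int\|h(s,r)\|\,\|h(s,r')\|\,\mathrm ds\Big)^2\mathrm dr\,\mathrm dr'=C\mathcal E_2^2 .$$

Let $\mu$ be the Gaussian law with covariance $\Sigma_{\theta'}$, and let $\mu'$ be the law of $Z$. By (G), $\mu'\ll\mu$, and their distance is at most $y^2$, where $y=C\mathcal E_2^{1/2}$. We may assume $0<y\le1$.

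Under $\mu$, there is a Brownian motion $W$, independent of $Z_0$, such that $Z$ and $(Z_0,W)$ are non-anticipating functions of each other [13]. The density process $L_t$ of $\mu'$ with respect to $\mu$ is therefore continuous. Also $L_0=1$, since $Z_0=U_0$ is standard normal.

Let $\varkappa$ be the first time $L$ reaches $1+y$, capped at $1$. Then $\mu'(\varkappa<1)=(1+y)\mu(\varkappa<1)$. It follows that $y\,\mu(\varkappa<1)\le y^2$, and so $\mu'(\varkappa<1)\le2y$.

After time $\varkappa$, replace the increments of $W$ by those of a new independent Brownian motion, and keep $B$ unchanged. The resulting process $Z'$ is adapted to a filtration for which $B$ is a Brownian motion. Its law is $L_\varkappa\mu\le(1+y)\mu$. On $\{\varkappa=1\}$, neither the volatility nor the price has changed.

Finally, toss a coin at time zero. With probability $1/(1+y)$, use $(Z',B)$. Otherwise, draw $Z$ from the probability measure $y^{-1}(1+y-L_\varkappa)\mu$, independently of $B$. The resulting law belongs to $\mathcal P(\theta')$, and the law of $Y$ has moved by at most $3y$. □

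### 7.3. Choice of the kernel

Throughout, $n$ is large, so that $\lambda^\Delta\le2$ and $\Delta\le H/8$. We have

$$(\Sigma_{\theta'}-\Sigma_\theta)(t,s)=\Psi(t)+\Psi(s)-\Psi(t-s),\qquad\Psi(t)=\tfrac12\eta^2|t|^{2H}\big((\lambda|t|)^{2\Delta}-1\big).$$

Take a smooth $\chi$ supported in $[1,4]$, with $\sum_{j\in\mathbb Z}\chi(2^jt)=1$ for $t>0$. For those $j\in\mathbb Z$ with $\ell_j:=2^{-j}/\lambda<1$, put $\Psi_j(t)=\Psi(t)\chi(t/\ell_j)$. Then $\Psi=\sum_j\Psi_j$ on $[0,1]$, and

$$\sup|\Psi_j^{(p)}|\le C\Delta(1+|j|)\ell_j^{2H-p}\quad(0\le p\le3). \tag{11}$$

By scaling,

$$\|\Psi_j\|+\ell_j\|\Psi_j'\|\le C\Delta(1+|j|)\ell_j^{H-\Delta}. \tag{12}$$

In particular, with $\beta=c^2\lambda^{-2H-1}$, we have $\|\Psi_j\|\le C\beta^{1/2}2^{-3jH/4}$ for $j\ge0$.

Take a smooth $\omega\ge0$ supported in $[-1,1]$, with $\sum_k\omega(\cdot-k)=1$. For $0\le k\le1/\ell_j+1$, put $\omega_{jk}(s)=\omega(s/\ell_j-k)$. This function is supported in the window $[(k-1)\ell_j,(k+1)\ell_j]$. We keep some of the pairs $(j,k)$ and define

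$$h(s,r)=\varrho\sum_{(j,k)\text{ kept}}\omega_{jk}(s)\,\pi_j(s,r)\,\Psi_j(\cdot-s).$$

• *Cases (a) and (b).* Keep all pairs with $j\ge0$. With $\varepsilon=\lambda^{-2H-2}$, take

$$\pi_j(s,r)=\varepsilon^{-1}\pi_*\big((s-r)/\varepsilon\big),\qquad\pi_*(u)=(4-6u)\mathbb 1_{[0,1]}(u).$$

Note that $\int\pi_*=1$ and $\int u\pi_*(u)\,\mathrm du=0$. This kernel does not depend on the dates.

• *Case (c).* Add $0$ and $1$ to the dates. Keep $(j,k)$ if $j\ge0$ and its window contains at most $2^{jH}\lambda^{2H+1}$ dates. For $s\in I_i$, let $\pi_j(s,\cdot)$ be the uniform density on $I_i\cap[0,s+\ell_j]$. Then

$$\int\pi_j(s,r)^2\,\mathrm dr\le\frac1{\delta_i}+\frac1{s-t_i+\ell_j}. \tag{13}$$

In every case $h$ is a feedback kernel, with

$$a_s=\sum_{(j,k)\text{ kept}}\omega_{jk}(s)\Psi_j(\cdot-s),\qquad \sup_s\|a_s\|^2\le C\beta.$$

**Lemma 4.** *We have $\mathcal R\preceq Cc^2$. Moreover, $\Sigma_*:=\Sigma_{\theta'}+\mathcal K$ equals $\Sigma_\theta+E$ on $[0,1]^2$, with $\|E\|_\otimes\le Cc$.*

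**Proof.** For the first claim, it suffices by duality to prove

$$\Big\|\iint fh\Big\|\le Cc\|f\|_{L^2}$$

for real-valued $f$. Let $f_{jk}\in\mathbb H$ be the contribution of a kept pair to this integral. It is supported in $[k\ell_j,(k+5)\ell_j]$.

The integral of $\pi_j^2$, over all $r$ and over $s$ in a kept window, is at most $C2^{jH}\lambda^{2H+1}$. In cases (a) and (b), this follows from $\ell_j/\varepsilon\le\lambda^{2H+1}$. In case (c), it follows from (13). The Cauchy–Schwarz inequality then gives

$$\sum_k\|f_{jk}\|^2\le C\|\Psi_j\|^2\,2^{jH}\lambda^{2H+1}\|f\|^2_{L^2}\le Cc^22^{-jH/2}\|f\|_{L^2}^2 .$$

The squared norm of $g\in\mathbb H$ is equivalent to

$$\|g\|_{L^2}^2+\iint|g(t+y)-2g(t)+g(t-y)|^2\,|y|^{-1-2\alpha}\,\mathrm dt\,\mathrm dy.$$

Since the supports have bounded overlap, this shows that $\|\sum_kf_{jk}\|^2\le C\sum_k\|f_{jk}\|^2$. Summing the norms over $j\ge0$ proves the first claim.

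For the second claim, put $E_j(t,s)=\sum_{k:\,(j,k)\text{ not kept}}\omega_{jk}(s)\Psi_j(t-s)$. On $[0,1]^2$,

$$(\Sigma_*-\Sigma_\theta)(t,s)=\Psi(t)+\Psi(s)-\sum_j\big(E_j(t,s)+E_j(s,t)\big).$$

By (12), the first two terms have an extension of norm at most $C\Delta\log\lambda\le Cc$.

The number $n_j$ of discarded pairs at level $j$ is at most $C\lambda2^{-|j|H}$. For $j<0$, this holds because there are at most $3/\ell_j$ pairs. For $j\ge0$ in case (c), it holds because each date lies in at most three windows.

The support of $E_j$ has area at most $Cn_j\ell_j^2$, and its derivatives obey the bounds in (11). Interpolation between $L^2(\mathbb R^2)$ and $H^3(\mathbb R^2)$ gives

$$\|E_j\|_\otimes\le C\|E_j\|_{H^{2\alpha}(\mathbb R^2)}\le C\Delta(1+|j|)\,\ell_j^{-2\Delta}\,n_j^{1/2}\le Cc(1+|j|)2^{-|j|H/4}.$$

This is summable in $j$. □

### 7.4. Completion of the proof

For small $c$, Lemma 4 and (G) show that $\mathcal M(\Sigma_\theta,0)$ and $\mathcal M(\Sigma_*,0)$ are within $Cc$ of each other. They also give

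$$\mathcal R\preceq c_0,\qquad \Sigma_*\succeq3c_0,\qquad \Sigma_*(\pi,\pi)\le2\Sigma_\theta(\pi,\pi).$$

So Lemma 2 applies with $\Sigma=\Sigma_*$ and $\Sigma-\mathcal K=\Sigma_{\theta'}$. We use it conditionally on the dates, after adding $0$ and $1$ to them. Lemma 3 then provides $\mathbb P_n$. In cases (a) and (b), this law does not depend on the realized dates.

It remains to show that $\mathcal E_1,\mathcal E_2,\mathcal E_3$ tend to zero and that $\mathbb E\,\mathcal E_4^2\le Cc^2+o(1)$.

*Case (c).* The kernel vanishes unless $s$ and $r$ lie in the same interval $I_i$. Hence $\mathcal E_3=\mathcal E_4=0$. By (13) and Minkowski's inequality, $\iint_{I_i^2}\|h\|^2\le C\beta\log\lambda$. Therefore

$$\mathcal E_1^2+\mathcal E_2^2\le Cn\beta^2\log^2\lambda\le C\lambda^{-2H}\log^2\lambda .$$

*Case (a).* Here $\|h(s,r)\|\le C\beta^{1/2}\varepsilon^{-1}\mathbb 1_{\{0\le s-r\le\varepsilon\}}$. Thus

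$$\bar h^2\le C\beta/\varepsilon,\qquad \iint_{J_i}\|h\|\le C\beta^{1/2}\min(\delta_i,\varepsilon).$$

Using $\sum_i\delta_i=1$, we get

$$\mathcal E_1^2+\mathcal E_2^2+\mathcal E_3^2\le C\beta^2/\varepsilon\le C\lambda^{-2H},\qquad\mathcal E_4^2\le C\beta\sum_i\min(1,\varepsilon/\delta_i)^2 .$$

Hence $\mathbb E\,\mathcal E_4^2\le C\beta(\bar\nu_n(\varepsilon)+2)\le Cc^2$.

*Case (b).* Only the bound on $\mathcal E_4$ changes. Call $i$ *bad* if $I_i$ or one of its neighbours has length at most $\varepsilon$. Each bad index contributes at most $C\beta$ to $\mathcal E_4^2$. Their expected total is at most $C\beta(\nu_n(\varepsilon)+2)\le Cc^2$.

Suppose now that $I_{i-1}$ and $I_i$ are both longer than $\varepsilon$. Then $w_{ii'}=0$ unless $i'=i-1$, and

$$\iint_{I_i\times I_{i-1}}\pi_j=\varepsilon\int u\pi_*(u)\,\mathrm du=0.$$

For $0\le s-t_i\le\varepsilon$, (12) gives

$$\|a_s-a_{t_i}\|\le C\Delta\sum_{j\ge0}(1+j)\,\ell_j^{H-\Delta}\min(1,\varepsilon/\ell_j)\le C\Delta\varepsilon^H\log\lambda .$$

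It follows that $w_{i,i-1}\le C\Delta\varepsilon^{1+H}\log\lambda$.

At most $1/\varepsilon$ indices are not bad. Together they contribute at most

$$C\Delta^2\varepsilon^{2H-1}\log^2\lambda\le C\lambda^{-1+(2H+2)(1-2H)}\log^2\lambda .$$

For $H\ge1/3$, the exponent is at most $-1/9$. □

## 8. Proof of Theorems 2 and 3

Choose $R$ so that $\mathbb P[\sup|Z|>R]\le1/8$ throughout $\Theta$, and apply Proposition 3 to $F\circ\chi_R$.

For Theorem 2, take $\lambda=2\lambda_n(H)$. By (2), $\nu_n(\lambda^{-2H-2})<\lambda^{2H+1}$, so case (b) applies if $H\ge1/3$. By (7), $\lambda^{-2H-2}\ge n^{-2}$ for large $n$, so case (a) applies under Assumption C. For Theorem 3, use case (c).

Choose $c$ so that $Cc\le1/4$. For the original function $F$, the two laws of the data are then within $1/2+o(1)$ in total variation. Their Hurst parameters differ by $\Delta=c\lambda^{-1/2}$. Every estimator therefore errs by at least $\Delta/2$, with probability at least $1/4-o(1)$, under one of the two laws.

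Finally, $\theta'\to\theta$. Since $\Delta\log n\to0$, the rates at $H$ and $H+\Delta$ are within a constant factor of each other; for the rate (2), this is (8). □

## Appendix. Proof of Corollary 1

*Renewal dates.* Rescale time so that the mean spacing is one. Let $\Lambda$ be the law of $\tau$ and $\mathcal U=\sum_{k\ge0}\Lambda^{*k}$ the renewal measure. For a spacing law with a density and an exponential moment, two facts are classical [2, Chapter VII]:

- the forward recurrence time converges to its stationary law exponentially fast in total variation;
- $\mathcal U(\mathrm du)-\mathrm du$ is a finite signed measure on $[0,\infty)$.

The first fact gives B(ii), by conditioning on the first date after zero, which has an exponential moment.

For B(i), put $\bar f(t)=\int f(t,\delta)\Lambda(\mathrm d\delta)$. Then $\operatorname{Var}\sum_i f-\mathbb E\sum_i f^2$ equals

$$2\iint f(t,\delta)\Big[\int_{[0,\infty)}\bar f(t+\delta+u)\big(\mathcal U(\mathrm du)-\mathrm du\big)-\int_0^\delta\bar f(t+u)\,\mathrm du\Big]\Lambda(\mathrm d\delta)\,\mathrm dt .$$

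By the second fact and the Cauchy–Schwarz inequality, this is at most $C\,\mathbb E\sum_if^2$.

In the original time scale, $\nu_n(\varepsilon)\asymp n\min(1,n\varepsilon)^\kappa$. So (2) gives

$$\lambda_n^{2H+1+\kappa(2H+2)}\asymp n^{1+\kappa},$$

which is the rate in (iii). If $\kappa<2$, then $\mathbb E\min(1,u/\tau)^2\le Cu^\kappa$, and Assumption C holds. Part (i) is the case of exponential spacings, for which $\kappa=1$.

*Pairs.* The restrictions in B(ii) are independent as soon as $x>n^{-2}$.

For B(i), we use the Poincaré inequality for the underlying Poisson process [11, Chapter 18]. It bounds the variance by $\frac n2\int\mathbb E D_x^2\,\mathrm dx$, where $D_x$ is the change in the sum when the pair $\{x,x+n^{-2}\}$ is added.

Adding a pair destroys at most two spacings and creates at most four. The spacing $\delta_i$ is destroyed for $x$ in a set of measure at most $2\delta_i$. By the Mecke formula, the created spacings contribute at most $C\,\mathbb E\sum_if^2$. This proves B(i).

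Finally, $n/2\le\nu_n(\varepsilon)\le\bar\nu_n(\varepsilon)\le n$ for $\varepsilon\ge n^{-2}$. So Assumption C holds, and $\lambda_n(H)\asymp n^{1/(2H+1)}$. □
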